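\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

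\title{No Gain Without Loss:\\ The Optimal Accuracy of Private Synthetic Data\\ from a Projection Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic records should protect the people behind the true data, and they should obey the same constraints as true records. Boedihardjo, Strohmer and Vershynin achieved both for every convex constraint set $K$ in the unit ball of $\R^p$, accessing $K$ only through metric projections. The error in the moments of their data decays logarithmically in the number $n$ of records. We show that logarithmic decay is unavoidable for all algorithms with this kind of access, and we find the optimal error with its leading constant. For $\e$-differentially private algorithms that make $T$ projections, the minimax mean squared error of the moment tensor of fixed degree $d\ge2$ is
\[
\frac{c_d+o(1)}{\ln(\e nT)},\qquad c_d=\frac1{2e}\Big(1-\frac1d\Big)\Big(1-\frac2d\Big)^{d-2},
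\]
provided that $R=\ln(\e nT)\to\infty$, $T\ge R^3$ and $5R\le p\le \e n/R^2$. Only projections are counted, not running time. The lower bound uses no hardness assumption. It comes from a family of convex sets on which privacy forces every synthetic record to be an average over the population. The upper bound comes from a sharp approximation of polynomials by maxima of concave functions, and shows that records and projections can be traded for each other.
\end{abstract}

\section{Introduction}

{\em ``There is safety in numbers''}, the saying goes. Microaggregation takes it literally: it hides a person by averaging their record with many others. Averaging has a second virtue. If the true records satisfy some convex constraints, so does their average. It also has a cost, since averages fluctuate less than records do, and part of the covariance disappears.

Is this the cost of one particular technique, or of the task itself? We show that for algorithms that treat the constraints as a black box it is the cost of the task, and we compute it.

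\subsection{State of the art}

Let $K$ be a nonempty compact convex subset of the unit Euclidean ball $B_2^p$. Given {\em true data} $x_1,\ldots,x_n\in K$, we wish to release differentially private {\em synthetic data} $u_1,\ldots,u_m\in K$ whose moment errors
\[
E_d=\frac1n\sum_{i=1}^n x_i^{\otimes d}-\frac1m\sum_{j=1}^m u_j^{\otimes d}
\]
are small. For any $\e,\kappa\in(0,1)$, Boedihardjo, Strohmer and Vershynin \cite[Theorem~5.14]{BSV} gave an $\e$-differentially private algorithm with
\begin{equation}\label{eq:BSV}
\E\norm{E_d}_2^2\lesssim16^d\Big(\frac{\log\log n}{\kappa\log n}+\frac{p}{n^{1-\kappa}\e}\Big)+\frac1m .
\end{equation}
It splits the data into at most $n^\kappa$ groups, perturbs the group averages, and projects them onto $K$. These projections are its only use of $K$.

The first term in \eqref{eq:BSV} comes from the {\em covariance loss}, the covariance that is destroyed by averaging over a partition. Jain, Sah and Sawhney \cite{JSS} found the optimal order of this loss and indicated how to remove the factor $\log\log n$ from \eqref{eq:BSV}. A shorter proof with a better constant appears in \cite{BSV2}.

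Less is known about what cannot be done. The lower bound in \cite[Proposition~3.14]{BSV} concerns only averaging over a partition. For general polynomial time algorithms, \cite[Remark~5.16]{BSV} uses the theorem of Ullman and Vadhan \cite{UV} to exclude an error $n^{-a}$, assuming one-way functions. The same remark asks for the optimal decay in $n$ for Boolean data. We study this question in the setting of the general result \eqref{eq:BSV}.

\subsection{Our contributions}

We give the algorithm the same access to $K$ as in \cite{BSV}, and we do not restrict it otherwise. Let $\pi_K(y)$ denote the point of $K$ nearest to $y$.

\begin{definition}[Black-box algorithm]
A {\em black-box algorithm with $T$ projections} is a randomized algorithm $\cA$ that receives $x=(x_1,\ldots,x_n)\in K^n$, evaluates $\pi_K$ at no more than $T$ adaptively chosen points of $\R^p$, and outputs a finite nonempty list $\cA^K(x)$ of points of $K$. It must do so for every nonempty compact convex set $K\subset B_2^p$. It is {\em $(\e,\delta)$-private} if, for each fixed $K$, the map $x\mapsto\cA^K(x)$ is $(\e,\delta)$-differentially private.
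\end{definition}

There is no limit on the running time or the length of the output, and the queries themselves need not be private. The best possible accuracy is
\[
\cE_d=\inf_{\cA}\ \sup_{K,\ x\in K^n}\E\norm{E_d}_2^2,
\]
where the infimum is over the $(\e,\delta)$-private black-box algorithms with $T$ projections. Unless stated otherwise, we assume that $\e\in(0,1]$, $\e n\ge1$ and $T\ge1$, and we put
\[
R=\ln(\e nT).
\]
The constants that govern the problem are $c_1=0$ and, for $d\ge2$,
\begin{equation}\label{eq:cd}
c_d=\frac1{4e}\max_{0\le\sigma\le1}\binom d2(1-\sigma)^{d-2}\sigma^2
=\frac1{2e}\Big(1-\frac1d\Big)\Big(1-\frac2d\Big)^{d-2}.
\end{equation}
Here $0^0=1$, and the maximum is attained at $\sigma=2/d$. Thus $c_2=1/(4e)$, $c_3=1/(9e)$, and $c_d\to1/(2e^3)$.

\begin{theorem}[Optimal accuracy]\label{thm:main}
Fix $d\ge2$. Suppose that $R\to\infty$, $T\ge R^3$, $5R\le p\le\e n/R^2$ and $\delta n=o(R)$. Then
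\[
\cE_d=\frac{c_d+o(1)}{\ln(\e nT)}.
\]
\end{theorem}

The two halves of this result hold under separate, weaker assumptions.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\eta\in(0,1)$ there is $C_\eta$ such that the following holds. Let $q=\lceil4R+C_\eta(1+\delta n)\rceil$, and assume that $q<p$ and $q\le\e n$. Then
\[
\cE_d\ge(1-\eta)\frac{4c_d}{q}\qquad\text{for every }d\ge2 .
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
For every integer $D\ge2$ and $\eta\in(0,1)$ there is $R_0$ such that the following holds. If $R\ge R_0$, $T\ge R^3$ and $\e n\ge pR^2$, then some $(\e,0)$-private black-box algorithm with $T$ projections satisfies, for all $K$ and all $x\in K^n$,
\[
\E\norm{E_d}_2^2\le\frac{c_d+\eta}{R},\qquad d=1,\ldots,D .
\]
\end{theorem}

Theorem~\ref{thm:main} follows at once, since its assumptions give $q=(4+o(1))R$ for each fixed $\eta$.

\begin{remark}[How far \eqref{eq:BSV} can be improved]
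Let $\delta=0$ and $\log n\ll p\le\e n$. A polynomial time black-box algorithm makes $n^{O(1)}$ projections, so its mean squared error is $\Omega(1/\log n)$. Hence the decay in \eqref{eq:BSV} can be improved by the factor $\log\log n$ and by no more. On the other hand, the optimal leading constant is bounded in $d$, in contrast with the factor $16^d$.
\end{remark}

\begin{remark}[Approximate privacy]
If $\delta n\ge1$, publishing $\lfloor\delta n\rfloor$ independently sampled true records is $(0,\delta)$-private and has mean squared error at most $1/\lfloor\delta n\rfloor$. Together with the two theorems, this gives
\[
\cE_d\asymp\frac1{\ln(\e nT)+\delta n}
\]
with absolute constants, whenever $d\ge2$, $R\ge R_0(d)$, $T\ge R^3$ and $C(R+\delta n)\le p\le\e n/R^2$ for a suitable absolute constant $C$. In this range, $\delta$ starts to help only when it permits the release of about $R$ raw records.
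\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} does not apply to an algorithm designed for one known set, such as the cube. So it does not settle the Boolean question of \cite[Remark~5.16]{BSV}. Theorem~\ref{thm:upper} bounds the number of projections, and we make no claim about its running time.
\end{remark}

\subsection{Privacy forces averaging}

Behind the lower bound is a statement that does not mention accuracy. For a probability measure $\mu$ on $B_2^p$ and $\tau\in(0,1]$, consider the {\em zonoid trimmed region} \cite{KM}
\[
Z_\tau(\mu)=\Big\{\int z\,h(z)\,d\mu(z):\ 0\le h\le1/\tau,\ \int h\,d\mu=1\Big\}.
\]
This compact convex set consists of the averages over at least a $\tau$ fraction of the population $\mu$.

\begin{theorem}[Privacy forces averaging]\label{thm:averaging}
Let $X_1,\ldots,X_n$ be independent samples from any probability measure $\mu$ on $B_2^p$, and let $K=\conv(Z_\tau(\mu)\cup\{X_1,\ldots,X_n\})$. Run an $(\e,\delta)$-private black-box algorithm with $T$ projections on this set and these samples. With probability at least
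\[
1-n\big(e^\e(T+1)\tau+\delta\big),
\]
every synthetic record lies in $Z_\tau(\mu)$.
\end{theorem}

The set $K$ consists of a core with $n$ thin spikes. Projections are unlikely to find a spike. The algorithm does know where the spikes are, but it knows each one from a single record, and privacy keeps it from using that knowledge. When $\mu$ is uniform on a sphere of dimension about $4R$, the core is a smaller ball, and data confined to it have too little variance.

\subsection{Trading records for projections}

The product $nT$ enters Theorem~\ref{thm:averaging} through a union bound over records and queries. Why should an algorithm be able to match it?

By duality, matching moments reduces to maximizing polynomials over $K$. We approximate a polynomial from below by the maximum of $k$ concave functions, with error of order $1/\sqrt{\ln k}$ and the correct constant (Theorem~\ref{thm:minorants}). A concave function can be maximized with few projections, so it remains to choose a good one. We let the records vote. If some function receives many votes, we can find it privately. If none does, the votes are scattered over roughly $\e n$ functions, and roughly $k/(\e n)$ blind guesses will hit one of them. Up to logarithmic factors, we can therefore afford $k=\e nT$.

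\subsection{Related work}

Computational lower bounds for synthetic data go back to Dwork, Naor, Reingold, Rothblum and Vadhan \cite{DNRRV} and to \cite{UV}; Ghazi et al.\ \cite{GGK} recently obtained such bounds for private coresets. These results need cryptographic assumptions. We borrow from \cite{DNRRV,UV} the principle that a valid synthetic record must be either forged or copied. In place of signatures we use spikes attached to a ball, a device from oracle lower bounds for the diameter of a convex body; see Brieden et al.\ \cite{BGK}.

The game that reduces data release to optimization is due to Hsu, Roth and Ullman \cite{HRU} and Gaboardi et al.\ \cite{GGH}. Oracle-efficient algorithms such as \cite{GGH,NRW} assume an oracle that optimizes linear combinations of the queries. For moments, that is the nonconvex problem whose cost we have to pay. Fitting a feasible point to noisy moments is as in \cite{DNT}, and we obtain the noisy moments by the method of Blum, Ligett and Roth \cite{BLR}.

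Linearizing the nonconcave part of a quadratic function on a grid is a classical idea; see Vavasis \cite{Vav}. Lemma~\ref{lem:ellipsoid} is a version of the ellipsoid covering bound of Dumer, Pinsker and Prelov \cite{DPP}, proved by the same kind of block decomposition. Controlling the entropy of tensor seminorms by Gaussian means, as we do in Section~\ref{s:cubic}, is in the spirit of Lata{\l}a \cite{Lat}.

\subsection{Outline of the paper}

Section~\ref{s:prelim} collects standard tools. Section~\ref{s:lower} proves Theorems~\ref{thm:averaging} and~\ref{thm:lower}. Section~\ref{s:minorants}, which does not involve privacy, approximates polynomials by concave functions. Section~\ref{s:algorithm} turns this approximation into the algorithm of Theorem~\ref{thm:upper}.

\section{Preliminaries}\label{s:prelim}

\subsection{Basic notation}

For vectors, matrices and tensors, $\norm{\cdot}_2$ is the Euclidean norm of the array of entries and $\ip\cdot\cdot$ is the corresponding inner product. The operator norm is $\norm\cdot$. For a symmetric matrix $Q$, the matrix $Q_+$ is obtained by replacing the negative eigenvalues with zeros. We write $\gamma$ for a standard Gaussian vector in $\R^p$. All algorithms are assumed to be measurable.

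\subsection{Differential privacy}

A randomized map $\mathcal M$ is $(\e,\delta)$-differentially private if
\[
\PP\{\mathcal M(x)\in\cS\}\le e^\e\,\PP\{\mathcal M(x')\in\cS\}+\delta
\]
for all measurable $\cS$ and all $x,x'$ that differ in one record. Iterating, we obtain the same inequality with parameters $(b\e,\,be^{b\e}\delta)$ for inputs that differ in $b$ records. Privacy is preserved by post-processing, and for $\delta=0$ the parameters $\e$ add up under adaptive composition \cite{DR}.

\begin{lemma}[Exponential mechanism \cite{MT,DR}]\label{lem:exp}
Suppose each element of a finite set $\cY$ has a score that changes by at most $\Delta$ when one record changes. There is an $(\e,0)$-differentially private selection rule such that, for every $t>0$, with probability at least $1-e^{-t}$ the selected score is within $2\Delta(\ln|\cY|+t)/\e$ of the largest.
\end{lemma}

\subsection{Coverings}

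In the next two results, $C$ is an absolute constant.

\begin{lemma}[Rogers \cite{Rog}]\label{lem:rogers}
For $t\ge1$ and $r\in(0,1)$, the ball $B_2^t$ can be covered by at most $Ct^{5/2}r^{-t}$ Euclidean balls of radius $r$ centered in $B_2^t$.
\end{lemma}

(Rogers assumes $t\ge9$. For smaller $t$, use the volume bound $(3/r)^t$. The centers can always be projected onto the ball.)

\begin{lemma}[Dual Sudakov inequality \cite{PT}]\label{lem:sudakov}
Let $\psi$ be a seminorm on $\R^p$ and let $r>0$. Then $B_2^p$ can be covered by at most $\exp(C(\E\psi(\gamma))^2/r^2)$ translates of the set $\{\psi\le r\}$.
\end{lemma}

\subsection{Gradient ascent}

\begin{lemma}[Online gradient ascent \cite{Zin}]\label{lem:ascent}
Let $W$ be a compact convex set of diameter at most $\Delta$ in a Euclidean space, and let $b_1,\ldots,b_m$ be vectors of norm at most $\Lambda$. If $a_1\in W$ and $a_{t+1}=\pi_W(a_t+b_t/\sqrt m)$, then
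\[
\frac1m\sum_{t=1}^m\ip{b_t}{a-a_t}\le\frac{\Delta^2+\Lambda^2}{2\sqrt m}\qquad\text{for all }a\in W.
\]
\end{lemma}

\begin{proof}
Sum the inequalities $\norm{a_{t+1}-a}_2^2\le\norm{a_t-a}_2^2-2m^{-1/2}\ip{b_t}{a-a_t}+\Lambda^2/m$.
\end{proof}

In particular, let $g$ be a concave function on $\R^p$ whose supergradients on $B_2^p$ have norm at most $\Lambda$. Take $W=K$ and $a_1=\pi_K(0)$, and let $b_t$ be a supergradient of $g$ at $a_t$. With $m$ projections we find points $a_1,\ldots,a_m\in K$, the best of which satisfies
\begin{equation}\label{eq:concave}
g(a_t)\ge\max_Kg-\frac{4+\Lambda^2}{2\sqrt m}.
\end{equation}

\section{The lower bound}\label{s:lower}

We first describe when a projection can notice an extra point (Section~\ref{s:hidden}). We then confine the output of a private algorithm (Section~\ref{s:tracing}) and apply this to a sphere (Section~\ref{s:sphere}).

\subsection{Hidden points}\label{s:hidden}

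For a nonempty compact convex set $W$ and a point $y$, define
\[
H(W,y)=\{z\in\R^p:\ \ip{y-\pi_W(y)}{z-\pi_W(y)}>0\}.
\]
This set is empty if $y\in W$. Otherwise it is an open half-space that contains $y$ and misses $W$.

\begin{lemma}[Hidden point]\label{lem:hidden}
If $x\notin H(W,y)$ and $W'=\conv(W\cup\{x\})$, then $\pi_{W'}(y)=\pi_W(y)$.
\end{lemma}

\begin{proof}
The inequality $\ip{y-\pi_W(y)}{z-\pi_W(y)}\le0$ holds for $z\in W$ and for $z=x$, hence for all $z\in W'$. This property characterizes the projection onto $W'$.
\end{proof}

\subsection{Tracing}\label{s:tracing}

We prove a stronger form of Theorem~\ref{thm:averaging}, which allows a few records to leak. Here $\e>0$ is arbitrary.

\begin{theorem}[Confinement]\label{thm:confinement}
Let $\mu$ be a probability measure on $B_2^p$, and let $L\subset B_2^p$ be a nonempty compact convex set. Assume that every open half-space that misses $L$ has $\mu$-measure at most $\tau$. Let $X=(X_1,\ldots,X_N)$ be independent samples from $\mu$, and put
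\[
K_I=\conv(L\cup\{X_i:i\in I\}),\qquad K=K_{[N]} .
\]
Let $\cA$ be an $(\e,\delta)$-private black-box algorithm with $T$ projections for $N$ records, and let $s\ge1$ be an integer. Then, with probability at least
\[
1-\frac Ns\big(e^\e(T+s)\tau+\delta\big),
\]
there is $I\subset[N]$ with $|I|<s$ such that the whole list $\cA^K(X)$ lies in $K_I$.
\end{theorem}

\begin{proof}
{\em Step 1: A tracing procedure.}
Given a list $U$ of points and a set $J\subset[N]$ of suspects, start with $I=\emptyset$ and repeat the following at most $s$ times. If $U$ lies in $K_I$, stop. Otherwise take the first point $u$ of $U$ outside $K_I$, and {\em inspect} the half-space $H(K_I,u)$. If it contains no $X_j$ with $j\in J$, stop. If it does, {\em accuse} the smallest such $j$ and add it to $I$. An inspected half-space misses $K_I$, so it misses $L$, and nobody is accused twice.

Run this procedure with $U=\cA^K(X)$ and $J=[N]$. Each inspected half-space contains a point of $K$ and misses $L$, so it contains some $X_j$. Therefore, if the conclusion of the theorem fails, then $s$ indices are accused. By Markov's inequality, it suffices to show that for each $i$,
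\begin{equation}\label{eq:accused}
\PP\{i\text{ is accused}\}\le e^\e(T+s)\tau+\delta .
\end{equation}

\medskip
{\em Step 2: Removing a record from the data.}
Let $J_i=[N]\setminus\{i\}$. Let $\cS_i$ be the set of lists for which the procedure with suspects $J_i$ inspects a half-space containing $X_i$. The procedures with suspects $[N]$ and $J_i$ agree up to the moment when $i$ is accused. So if $i$ is accused, then $\cA^K(X)\in\cS_i$.

Let $X'$ be obtained from $X$ by replacing $X_i$ with a fixed point of $L$. Once $X$ is fixed, so are $K$ and $\cS_i$, and both $X$ and $X'$ belong to $K^N$. Applying privacy conditionally on $X$ and then averaging, we get
\[
\PP\{\cA^K(X)\in\cS_i\}\le e^\e\,\PP\{\cA^K(X')\in\cS_i\}+\delta .
\]

\medskip
{\em Step 3: Removing it from the set.}
Run $\cA$ on $X'$ with the set $K_{J_i}$ in place of $K$, and trace its output with suspects $J_i$. This whole experiment is independent of $X_i$. Record the set $H(K_{J_i},y)$ for each query $y$, and also each inspected half-space. We obtain at most $T+s$ sets of measure at most $\tau$ each. Thus $X_i$ avoids all of them, except with probability at most $(T+s)\tau$.

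Suppose it does. By Lemma~\ref{lem:hidden} and induction on the queries, the run on $X'$ with the set $K$ and the same random seed receives the same answers. It therefore has the same output, and this output is not in $\cS_i$. Hence $\PP\{\cA^K(X')\in\cS_i\}\le(T+s)\tau$, which proves \eqref{eq:accused}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:averaging}]
If an open half-space $H$ has $\mu(H)\ge\tau$, then the mean of $\mu$ conditioned on $H$ belongs both to $H$ and to $Z_\tau(\mu)$. So Theorem~\ref{thm:confinement} applies with $L=Z_\tau(\mu)$, $N=n$ and $s=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{s:sphere}

Fix $d\ge2$ and an $(\e,\delta)$-private black-box algorithm with $T$ projections. Let $\theta>0$ be small depending on $\eta$, and let $C_\eta$ be large depending on $\theta$.

\medskip
{\em Step 1: The example.}
Let $V$ be uniform on the unit sphere of $\R^q$, and define $\rho>0$ by $1-\rho^2=e^{-1/2}$. The variable $1-V(1)^2$ has density proportional to $t^{(q-3)/2}(1-t)^{-1/2}$ on $(0,1)$. The substitution $t=at'$ shows that it is at most $a$ with probability at most $a^{(q-1)/2}$. Therefore an open half-space that misses $\rho B_2^q$ contains $V$ with probability at most
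\[
\tau=e^{-(q-1)/4}.
\]
Put $\sigma=2/d$. Since $q<p$, we can embed $B_2^q$ into $B_2^p$ by the affine map
\[
\iota(v)=(\sqrt{1-\sigma},\ \sqrt\sigma\,v,\ 0,\ldots,0).
\]
The law $\mu$ of $\iota(V)$ and the set $L=\iota(\rho B_2^q)$ satisfy the hypothesis of Theorem~\ref{thm:confinement}.

Let $N=\lceil\e n\rceil\le2\e n$, and split $[n]$ into $N$ groups of size at most $\lceil1/\e\rceil\le2/\e$. Take independent copies $V_1,\ldots,V_N$ of $V$, give all members of group $i$ the record $X_i=\iota(V_i)$, and let $K$ be as in Theorem~\ref{thm:confinement}. The synthetic records lie in $K$, so they have the form $u_j=\iota(v_j)$.

\medskip
{\em Step 2: Confining the output.}
As a function of $(X_1,\ldots,X_N)$, the algorithm is $(2,\,2e^2\delta/\e)$-private. Apply Theorem~\ref{thm:confinement} with $s=1+\lfloor30\delta n/\theta\rfloor$. Since $(T+s)/s\le2T$ and $4e^2<30$, it fails with probability at most
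\[
30\,\e nT\tau+30\,\delta n/s\le30e^{-(C_\eta-1)/4}+\theta\le2\theta .
\]
When it succeeds, let $P$ be the orthogonal projection in $\R^q$ whose kernel is spanned by the $V_i$ with $i\in I$. This kernel has dimension at most $s-1$, and $\norm{Pv_j}_2\le\rho$ for all $j$.

\medskip
{\em Step 3: The lost variance.}
Let $\omega_i\le2/(\e n)$ be the fraction of the records in group $i$. Put
\[
S=\sum_{i=1}^N\omega_iV_iV_i^\tran,\qquad \Delta=S-\frac1m\sum_{j=1}^mv_jv_j^\tran .
\]
We have $\tr S=1$ and $\E\norm S_2^2\le\sum_i\omega_i^2+1/q\le3/q$. On the event of Step~2, two applications of the Cauchy--Schwarz inequality give
\[
\sqrt q\,\norm\Delta_2\ge\tr(P\Delta)\ge1-\sqrt{s-1}\,\norm S_2-\rho^2=e^{-1/2}-\sqrt{s-1}\,\norm S_2 .
\]
Moreover, $(s-1)\E\norm S_2^2\le90/(\theta C_\eta)\le\theta^2$. It follows that
\begin{equation}\label{eq:Delta}
\sqrt q\,\E\norm\Delta_2\ge e^{-1/2}-3\theta .
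\end{equation}

\medskip
{\em Step 4: Conclusion.}
Consider the entries of $E_d$ that have $d-2$ indices equal to $1$ and two indices in $\{2,\ldots,q+1\}$. They form $\binom d2$ disjoint copies of the matrix $(1-\sigma)^{(d-2)/2}\sigma\Delta$. By \eqref{eq:cd}, \eqref{eq:Delta} and Jensen's inequality,
\[
\E\norm{E_d}_2^2\ge4e\,c_d\E\norm\Delta_2^2\ge\frac{4c_d}q(1-3\sqrt e\,\theta)^2\ge(1-\eta)\frac{4c_d}q .
\]
This expectation includes the choice of $V_1,\ldots,V_N$. Some realization of these vectors gives a fixed set $K$ and fixed data with the same lower bound. \qed

\begin{remark}[Stronger oracles]
One projection answers a membership or separation query, so the bound covers those oracles. It also holds if each query returns the minimizer over $K$ of an arbitrary differentiable strictly convex function. Indeed, Lemma~\ref{lem:hidden} remains valid when $\pi_W(y)$ is replaced by the minimizer and $y-\pi_W(y)$ by the negative gradient there.
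\end{remark}

\section{Concave minorants}\label{s:minorants}

For the rest of the paper we fix $D\ge2$ and $\eta\in(0,1)$. Constants $C$ and $\Lambda$ and terms $o(1)$ may depend on $D$ and $\eta$, but not on the dimension or on any other parameter. Let $w_d=\sqrt{c_d}+\eta$, and let $\cB$ be the set of tuples $A=(A_1,\ldots,A_D)$, where $A_d$ is a symmetric $d$-way tensor on $\R^p$, such that
\[
\sum_{d=1}^Dw_d\norm{A_d}_2\le1 .
\]
Each such tuple defines a polynomial $f_A(x)=\sum_d\ip{A_d}{x^{\otimes d}}$. Since $\norm{A_d}_2\le1/\eta$, this polynomial and its first two derivatives are bounded by $C$ on $B_2^p$. The goal of this section is the following result.

\begin{theorem}[Concave minorants]\label{thm:minorants}
There is a sequence $\alpha_k=(1+o(1))/\sqrt{\ln k}$ with the following property. For every sufficiently large $k$ and every $A\in\cB$, there is a family $\cG$ of at most $k$ concave functions on $\R^p$, whose supergradients on $B_2^p$ have norm at most $C$, such that
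\[
f_A(x)-\alpha_k\le\max_{g\in\cG}g(x)\le f_A(x)\qquad\text{for all }x\in B_2^p .
\]
\end{theorem}

Quadratic terms determine the constant (Section~\ref{s:quadratic}). The terms of higher order can be removed at a negligible cost (Section~\ref{s:cubic}).

\subsection{Quadratic terms}\label{s:quadratic}

\begin{lemma}[Covering an ellipsoid]\label{lem:ellipsoid}
Let $Q$ be a positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, where $\lambda_1\le C$ and $\sum_{i\ge2}\lambda_i^2\le4e$. For every sufficiently small $\alpha>0$ there is a set $\cY\subset2B_2^p$ with $\ln|\cY|\le\alpha^{-2}+C\alpha^{-3/2}$ such that
\[
\min_{y\in\cY}\ip{Q(x-y)}{x-y}\le\alpha+\alpha^{3/2}\qquad\text{for all }x\in B_2^p .
\]
\end{lemma}

\begin{proof}
Put $\theta=\sqrt\alpha$. Let block $0$ be the span of the eigenvectors with eigenvalues at most $\alpha$. For $1\le j\le J$, let block $j$ be the span of those with eigenvalues in $(\alpha e^{(j-1)\theta},\alpha e^{j\theta}]$, and let $t_j$ be its dimension. We can take $1\le J\le C\theta^{-1}\ln(1/\alpha)$, and we have $\sum_{j\ge1}t_j\le1+4e/\alpha^2$.

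Decompose $x\in B_2^p$ into its block components $x_0,\ldots,x_J$. For $j\ge1$, round $\norm{x_j}_2^2$ up to a multiple $r_j^2$ of $\theta/J$. By Lemma~\ref{lem:rogers}, the ball of radius $r_j$ in a nonzero block $j$ contains a fixed set of at most $Ct_j^{5/2}e^{t_jj\theta/2}$ points, one of which satisfies $\norm{x_j-y_j}_2^2\le e^{-j\theta}r_j^2$. The vector $y=\sum_{j\ge1}y_j$ has $\norm y_2^2\le1+\theta$, and
\[
\ip{Q(x-y)}{x-y}\le\alpha\norm{x_0}_2^2+\alpha\sum_{j\ge1}r_j^2\le\alpha(1+\theta).
\]
Let $\cY$ be the set of all vectors $y$ that can arise. Each $r_j$ has at most $J/\theta+2$ possible values, so
\[
\ln|\cY|\le\frac12\sum_{j\ge1}t_jj\theta+CJ\ln\frac1\alpha
\le\frac12\sum_{i:\,\lambda_i>\alpha}\ln\frac{\lambda_i}\alpha+C\alpha^{-3/2}.
\]
The term $i=1$ is at most $C\ln(1/\alpha)$. By the inequality $\frac12\ln z\le z^2/(4e)$, the other terms contribute at most $\alpha^{-2}$.
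\end{proof}

\subsection{Cubic terms}\label{s:cubic}

By Lemma~\ref{lem:sudakov}, a seminorm of bounded Gaussian mean cuts the ball into $\exp(C/\beta^2)$ pieces of diameter $\beta$. The next lemma makes third derivatives on these pieces much smaller than $\beta$.

\begin{lemma}[Small third derivatives]\label{lem:cubic}
Let $A$ be a symmetric $d$-way tensor with $d\ge3$ and $\norm A_2\le1$, and let $\beta\in(0,1)$. There is a seminorm $\psi$ on $\R^p$ with $\E\psi(\gamma)\le5$ such that
\[
\big|\ip A{v^{\otimes3}\otimes z^{\otimes(d-3)}}\big|\le4\beta^{4/3}
\qquad\text{whenever }v,z\in B_2^p\text{ and }\psi(v)\le\beta .
\]
\end{lemma}

\begin{proof}
{\em Step 1: Two spectral truncations.}
Let $s=\lceil\beta^{-4/3}\rceil$. Regard $A$ as a linear map $F$ from $(d-2)$-way tensors to $p\times p$ matrices. Let the matrices $Z_1,\ldots,Z_s$ be its $s$ leading left singular vectors, and let $\Pi$ be the orthogonal projection onto their span. (Here and below, take all the vectors if there are fewer than $s$.) Since $\norm F_2\le1$, the map $F'=(I-\Pi)F$ satisfies $\norm{F'}^2\le1/s$.

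Let $F'_j$ send a tensor $h$ to the $j$th row of $F'h$, viewed as a vector in $\R^p$. The matrix $\sum_jF'_j(F'_j)^\tran$ has trace at most $1$. Let $P$ be the orthogonal projection onto its $s$ leading eigenvectors, and put
\[
G_j=(I-P)F'_j,\qquad G(v)=\sum_{j=1}^pv(j)\,G_j .
\]
Both $\sum_jG_jG_j^\tran$ and $\sum_jG_j^\tran G_j\preceq(F')^\tran F'$ have trace at most $1$ and operator norm at most $1/s$. Hence their squared Frobenius norms are at most $1/s$. Expanding the fourth Gaussian moments, we get
\[
\E\tr\big(G(\gamma)G(\gamma)^\tran\big)^2
=\Big\|\sum_jG_jG_j^\tran\Big\|_2^2+\Big\|\sum_jG_j^\tran G_j\Big\|_2^2+\sum_{i,j}\tr\big[(G_iG_j^\tran)^2\big].
\]
The last sum is at most $\sum_{i,j}\norm{G_iG_j^\tran}_2^2$, which equals the middle term. Thus $\E\norm{G(\gamma)}^4\le3/s$.

\medskip
{\em Step 2: The seminorm.}
Let $A[v]$ be the $(d-1)$-way tensor obtained by contracting one index of $A$ with $v$. Define
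\[
\psi(v)=\norm{A[v]}_2+\Big(\frac1s\sum_l\norm{Z_lv}_2^2\Big)^{1/2}+\frac{\norm{Pv}_2}{\sqrt s}+s^{1/4}\norm{G(v)} .
\]
At $v=\gamma$, each of the first three terms has second moment at most $1$, and the last has mean at most $3^{1/4}$. So $\E\psi(\gamma)\le5$.

\medskip
{\em Step 3: Conclusion.}
Let $v,z$ be as in the statement, and put $h=v\otimes z^{\otimes(d-3)}$. Then $\norm h_2\le1$ and $\norm{F'h}_2\le\norm{Fh}_2\le\norm{A[v]}_2\le\beta$. The quantity to be bounded is
\[
\ip{Fh}{v\otimes v}=\ip{Fh}{\Pi(v\otimes v)}+\ip{F'h}{v\otimes Pv}+\ip{G(v)h}{v}.
\]
We have $\norm{\Pi(v\otimes v)}_2^2=\sum_l\ip{Z_lv}v^2\le s\beta^2$ and $\norm{Pv}_2\le\sqrt s\,\beta$. So its absolute value is at most $2\sqrt s\,\beta^2+s^{-1/4}\beta\le(2\sqrt2+1)\beta^{4/3}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minorants}}

Write $f=f_A$, let $\alpha>0$ be small, and put $\beta=\alpha^{6/7}$.

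\medskip
{\em Step 1: Localization.}
Apply Lemma~\ref{lem:cubic} to $\eta A_d$ for $3\le d\le D$, and let $\psi$ be the sum of the resulting seminorms. By Lemma~\ref{lem:sudakov}, the ball $B_2^p$ is the union of at most $\exp(C\alpha^{-12/7})$ nonempty compact convex sets $W$ of $\psi$-diameter at most $\beta$.

Fix such a set $W$, and put $a=\pi_W(0)$ and $\sigma=1-\norm a_2^2$. If $x=a+v\in W$, then $\ip av\ge0$, and therefore
\begin{equation}\label{eq:v}
\norm v_2^2\le\sigma .
\end{equation}
Lemma~\ref{lem:cubic} bounds the third derivative of $t\mapsto f(a+tv)$ on $[0,1]$ by $C\beta^{4/3}$. With $Q=\frac12\nabla^2f(a)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\big|f(x)-f(a)-\ip{\nabla f(a)}v-\ip{Qv}v\big|\le\zeta,\qquad\text{where }\zeta=C\alpha^{8/7}.
\end{equation}

\medskip
{\em Step 2: The size of the Hessian.}
Choose orthonormal coordinates in which $a=(\sqrt{1-\sigma},0,\ldots,0)$. For $d\ge2$, let $M_d$ be the matrix with entries $A_d(i,j,1,\ldots,1)$, where $i,j\ge2$. By symmetry, $A_d$ contains $\binom d2$ disjoint copies of $M_d$, so $\binom d2\norm{M_d}_2^2\le\norm{A_d}_2^2$. Deleting the first row and column of $Q$ leaves the matrix
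\[
Q'=\sum_{d=2}^D\binom d2(1-\sigma)^{(d-2)/2}M_d .
\]
By \eqref{eq:cd} and the definition of $\cB$,
\[
\sigma\norm{Q'}_2\le\sum_{d=2}^D\sqrt{4e\,c_d}\,\norm{A_d}_2\le\sqrt{4e}.
\]
The eigenvalues interlace: $\lambda_{i+1}(Q)\le\lambda_i(Q')$. Hence Lemma~\ref{lem:ellipsoid} applies to $\sigma Q_+$. Multiply the set it provides by $\sqrt\sigma$, and call the result $\cY_W$. By \eqref{eq:v}, for every $a+v\in W$ there is $y\in\cY_W$ with
\begin{equation}\label{eq:y}
\ip{Q_+(v-y)}{v-y}\le\alpha+\alpha^{3/2}.
\end{equation}

\medskip
{\em Step 3: The minorants.}
For $y\in\cY_W$, define a function on $\R^p$ by
\[
\varphi_{W,y}(a+v)=f(a)+\ip{\nabla f(a)}v+\ip{Qv}v-\ip{Q_+(v-y)}{v-y}-\zeta .
\]
It is concave because $Q\preceq Q_+$. By \eqref{eq:taylor}, we have $\varphi_{W,y}\le f$ on $W$. By \eqref{eq:taylor} and \eqref{eq:y}, each $x\in W$ has some $y$ with $\varphi_{W,y}(x)\ge f(x)-\alpha-C\alpha^{8/7}$.

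Let the constant $\Lambda$ bound the gradients of $f$ and of all $\varphi_{W,y}$ on $B_2^p$, and put
\[
g_{W,y}(x)=\varphi_{W,y}(x)-2\Lambda\dist(x,W).
\]
This function is concave, agrees with $\varphi_{W,y}$ on $W$, and has supergradients of norm at most $3\Lambda$ on the ball. For $x\in B_2^p$ and $x'=\pi_W(x)$,
\[
g_{W,y}(x)\le\varphi_{W,y}(x')-\Lambda\norm{x-x'}_2\le f(x')-\Lambda\norm{x-x'}_2\le f(x).
\]

\medskip
{\em Step 4: Conclusion.}
The family of all $g_{W,y}$ has at most $\exp(\alpha^{-2}+C\alpha^{-12/7})$ members, and it approximates $f$ from below within $\alpha+C\alpha^{8/7}$. Choose $\alpha$ so that the first quantity equals $k$. Then $\alpha=(1+o(1))/\sqrt{\ln k}$, and the theorem follows. \qed

\section{An optimal algorithm}\label{s:algorithm}

We now prove Theorem~\ref{thm:upper}. We estimate the moments privately (Section~\ref{s:moments}), show how to find one useful point of $K$ (Section~\ref{s:vote}), and combine such points into synthetic data (Sections~\ref{s:privacy} and~\ref{s:accuracy}). Throughout, $R$ is sufficiently large depending on $D$ and $\eta$, and
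\[
m=\lceil R^{5/4}\rceil,\qquad \xi=R^{-3/5},\qquad k=\lfloor e^R/R^8\rfloor .
\]
Thus $m^{-1/2}=o(\xi)$, $\xi=o(R^{-1/2})$ and $\alpha_k=(1+o(1))R^{-1/2}$.

Give tuples of tensors the inner product $\ip A{A'}=\sum_d\ip{A_d}{A'_d}$, and write
\[
\Phi(x)=(x,x^{\otimes2},\ldots,x^{\otimes D}),\qquad M=\frac1n\sum_{i=1}^n\Phi(x_i).
\]
Then $f_A(x)=\ip A{\Phi(x)}$. On the ball, $\Phi$ is $C$-Lipschitz and has norm at most $\sqrt D$.

\subsection{Private moments}\label{s:moments}

As long as we ignore $K$, accuracy far better than $R^{-1/2}$ is available.

\begin{lemma}[Private moments]\label{lem:moments}
There is an $(\e/2,0)$-differentially private estimate $\widehat M$, computed without projections, such that $\norm{\widehat M}_2\le\sqrt D$ always, and with probability at least $1-e^{-R}$,
\begin{equation}\label{eq:Mhat}
|\ip A{M-\widehat M}|\le\xi\qquad\text{for all }A\in\cB .
\end{equation}
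\end{lemma}

\begin{proof}
Fix an $m^{-1/2}$-net in $B_2^p$ of size at most $(3\sqrt m)^p$. The candidates for $\widehat M$ are the averages of $\Phi$ over $m$-tuples of net points. The average of $\Phi$ over $m$ independently sampled records has mean squared distance at most $D/m$ from $M$. Rounding a suitable sample to the net, we see that some candidate is within $C/\sqrt m$ of $M$.

Apply Lemma~\ref{lem:exp}, taking as the score minus the distance to $M$. Its sensitivity is at most $2\sqrt D/n$. Since $\e n\ge pR^2$, with probability at least $1-e^{-R}$ we get
\[
\norm{M-\widehat M}_2\le\frac C{\sqrt m}+\frac{C(mp\ln(3\sqrt m)+R)}{\e n}\le CR^{-5/8}+CR^{-3/4}\ln R=o(\xi).
\]
This gives \eqref{eq:Mhat}, because $\norm A_2\le1/\eta$ on $\cB$.
\end{proof}

\subsection{Crowded or scattered}\label{s:vote}

Given $A\in\cB$, we look for a point of $K$ at which $f_A$ is nearly as large as its average over the data. Algorithm~\ref{alg:point} does this.

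\begin{algorithm}[h]
\caption{$\mathrm{POINT}(A,\widehat M)$}\label{alg:point}
\begin{enumerate}
\item Let $\cG$ be the family of at most $k$ minorants of $f_A$ from Theorem~\ref{thm:minorants}, listed in a fixed order.
\item Each record with $f_A(x_i)\ge\ip A{\widehat M}-2\xi$ votes for the first $g\in\cG$ that maximizes $g(x_i)$.
\item Select one member of $\cG$ by Lemma~\ref{lem:exp}, with privacy parameter $\e/(2m)$ and the number of votes as the score.
\item Select $\lceil T/R^3\rceil$ more members of $\cG$ independently and uniformly at random.
\item For each selected $g$, run gradient ascent on $K$ with $m$ projections, as in \eqref{eq:concave}.
\end{enumerate}
{\bf Output:} among all points of $K$ visited in step 5, a point $u$ with the largest $f_A(u)$.
\end{algorithm}

\begin{lemma}[Finding one point]\label{lem:point}
Fix $A\in\cB$, and fix $\widehat M$ that satisfies \eqref{eq:Mhat}. With probability at least $1-e^{-R}$, the output of $\mathrm{POINT}(A,\widehat M)$ satisfies
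\[
\ip A{\widehat M-\Phi(u)}\le\alpha_k+3\xi .
\]
\end{lemma}

\begin{proof}
The numbers $f_A(x_i)-\ip A{\widehat M}+2\xi$ are at most $C$, and by \eqref{eq:Mhat} their average is at least $\xi$. So at least $n\xi/C\ge n/R$ records vote. We claim that with probability at least $1-e^{-R}$, some selected function has a vote.

\medskip
{\em Case 1: Some function has at least $R^3/\e$ votes.}
The scores have sensitivity $1$. With probability at least $1-e^{-R}$, the function selected in step~3 falls short of the largest score by at most
\[
4m(\ln k+R)/\e\le8mR/\e<R^3/\e .
\]
It then has a vote.

\medskip
{\em Case 2: Every function has fewer than $R^3/\e$ votes.}
Then at least $\e n/R^4$ different functions have a vote. The probability that step~4 misses all of them is at most
\[
\exp\Big(-\frac T{R^3}\cdot\frac{\e n}{R^4k}\Big)=\exp\Big(-\frac{e^R}{R^7k}\Big)\le e^{-R}.
\]

This proves the claim. Now suppose that $x_i$ voted for a selected function $g$. Since $x_i\in K$,
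\[
\max_Kg\ge g(x_i)\ge f_A(x_i)-\alpha_k\ge\ip A{\widehat M}-2\xi-\alpha_k .
\]
By \eqref{eq:concave}, step~5 visits a point $z\in K$ with $g(z)\ge\max_Kg-\xi$. It remains to note that $f_A(u)\ge f_A(z)\ge g(z)$.
\end{proof}

\subsection{Privacy and the number of projections}\label{s:privacy}

Algorithm~\ref{alg:main} calls POINT repeatedly. After each call it moves $A$ toward the moments in which the new point falls short.

\begin{algorithm}[h]
\caption{Private synthetic data with $T$ projections}\label{alg:main}
{\bf Input:} true data $x_1,\ldots,x_n\in K$, and access to $\pi_K$.
\begin{enumerate}
\item Compute $\widehat M$ by Lemma~\ref{lem:moments}, and set $A^{(1)}=0$.
\item For $t=1,\ldots,m$, set
\[
u_t=\mathrm{POINT}(A^{(t)},\widehat M),\qquad
A^{(t+1)}=\pi_{\cB}\Big(A^{(t)}+\frac{\widehat M-\Phi(u_t)}{\sqrt m}\Big).
\]
\end{enumerate}
{\bf Output:} synthetic data $u_1,\ldots,u_m\in K$.
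\end{algorithm}

The convex set $\cB$ is known, so $\pi_\cB$ costs no queries. Since $T\ge R^3$, the number of projections onto $K$ is at most
\[
m^2\big(1+\lceil T/R^3\rceil\big)\le3m^2T/R^3\le T .
\]

Now fix $K$. The data affect the output only through $\widehat M$ and the $m$ selections in step~3 of POINT. Given $\widehat M$ and $A^{(t)}$, the vote of a record depends on that record alone, so each selection is $(\e/(2m),0)$-differentially private. By composition, Algorithm~\ref{alg:main} is $(\e,0)$-private.

\subsection{Accuracy}\label{s:accuracy}

With probability at least $1-(m+1)e^{-R}$, the bound \eqref{eq:Mhat} holds and all $m$ calls satisfy the conclusion of Lemma~\ref{lem:point}. On this event, apply Lemma~\ref{lem:ascent} with $W=\cB$ and $b_t=\widehat M-\Phi(u_t)$. For every $A\in\cB$ it gives
\begin{align*}
\sum_{d=1}^D\ip{A_d}{E_d}
&\le\frac1m\sum_{t=1}^m\ip A{\widehat M-\Phi(u_t)}+\xi
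&&\text{(by \eqref{eq:Mhat})}\\
&\le\frac1m\sum_{t=1}^m\ip{A^{(t)}}{\widehat M-\Phi(u_t)}+2\xi
&&\text{(by Lemma~\ref{lem:ascent})}\\
&\le\alpha_k+5\xi
&&\text{(by Lemma~\ref{lem:point}).}
\end{align*}
If $E_d\ne0$, take the tuple whose only nonzero component is $A_d=E_d/(w_d\norm{E_d}_2)$. We obtain
\[
\norm{E_d}_2\le w_d(\alpha_k+5\xi)=\frac{\sqrt{c_d}+\eta+o(1)}{\sqrt R},\qquad d=1,\ldots,D .
\]
We always have $\norm{E_d}_2\le2$, so the exceptional event adds at most $4(m+1)e^{-R}=o(1/R)$ to the mean squared error. Since $c_d\le1/4$, it follows that $\E\norm{E_d}_2^2\le(c_d+3\eta)/R$ for large $R$. Replacing $\eta$ by $\eta/3$ completes the proof of Theorem~\ref{thm:upper}. \qed

\end{document}
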